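# Ordinal scales and triadic synergy: how much higher-order information discretization can create in Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian vector has no connected information beyond order two, but the ordinal variables obtained by thresholding it can have some. We determine how this amount grows with the number of categories. For three variables it stays below an absolute constant, whatever the correlations, thresholds and numbers of categories. Net synergy is unbounded on the same class, so all but a bounded part of it is generated by pairwise structure. The same constant, which we do not evaluate, bounds the top-order connected information of every thresholded log-concave vector of dimension $n\ge3$. Below the top order the conclusion fails. For fixed $n>m\ge3$ and at most $L$ categories per variable, the largest connected information of order $m$ is $(n-m)\log L-\Theta(\log\log L)$, for Gaussian and log-concave vectors alike. For four Gaussian variables with equal-frequency categories, the largest third-order connected information is $(\tfrac12+o(1))\log L$.

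## I. Introduction

Partial information decomposition (PID) separates what several sources say about a target into redundant, unique and synergistic parts [1]. Van Santen, Rosseel and Marinazzo [2] refine the synergy of a triplet by writing its co-information as $C=C^{(2)}-I^{(3)}$. The first term belongs to the pairwise maximum-entropy model, and the second is the third-order connected information [3,4]. They show that $I^{(3)}=0$ under a Gaussian copula, where their pairwise-reference PID therefore equals Hi-Fi, the PID with the least redundancy and synergy. They also warn that the argument does not extend to Likert items, because thresholding is not invertible.

This raises the question of how much triadic synergy an ordinal scale can create. The thresholded Gaussian is the standard model for such items [5]. Thresholding is known to produce higher-order interactions in populations of binary neurons [6,7], and for three binary units with Gaussian inputs the effect was found numerically to be small [8]. We know of no bound that is uniform in the number of categories $L$. The general bound $I^{(3)}\le\log L$ is attained by addition modulo $L$; see Ref. [9] for bounds of this kind and their extremal tables. A triplet supported on a plane, with one variable a function of the others, is determined by its bivariate marginals through a variance identity [10]. That identity controls only the average thickness of a discretized plane, which says little when the categories have very different widths.

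We show that $I^{(3)}$ is bounded by an absolute constant for every thresholded log-concave triplet (Sec. III). The proof replaces the variance identity by a local identity for opposite orthants and sums it over all scales. With more variables the bound persists at the top order and at no lower order (Sec. IV). Floor and ceiling categories of vanishing probability suffice to reach the largest growth rate. Table I summarizes the results.

**Table I.** Largest connected information $I^{(m)}$ of $n$ variables with at most $L$ categories each, as $L\to\infty$.

| Class | Order | Largest value | Where |
|---|---|---|---|
| All tables, $L$ prime | $3\le m\le n$ | $(n-m+1)\log L$ | Ref. [9] |
| Thresholded Gaussian or log-concave | $m=n\ge3$ | at most a constant | Theorems 1, 2 |
| Thresholded Gaussian or log-concave | $3\le m<n$ | $(n-m)\log L-\Theta(\log\log L)$ | Theorem 3 |
| Gaussian, equal-frequency categories | $m=3$, $n=4$ | $(\frac12+o(1))\log L$ | Theorem 4 |

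## II. Ordinal discretization

### A. Connected information

Let $X=(X_1,\dots,X_n)$ be a random vector. An *ordinal discretization* partitions each axis into finitely many intervals of positive length, the *categories*. Write $Z_i$ for the category containing $X_i$ and $P$ for the law of $(Z_1,\dots,Z_n)$. A product of categories is a *cell*. Increasing transformations of the coordinates only move the thresholds, so results for Gaussian vectors also cover Gaussian copulas. Logarithms are to base 2, and $\log^+x=\max\{0,\log x\}$.

Let $P^{(k)}$ have maximal entropy among the tables with the $k$-variable marginals of $P$. The connected information of order $m$ is
$$
I^{(m)}=H(P^{(m-1)})-H(P^{(m)}),\qquad P^{(n)}=P. \tag{1}
$$
The entropy $H(P^{(k)})$ is a concave, upper semicontinuous function of the marginals, which range over a polytope. It is therefore continuous [11, Theorem 10.2], and so is $I^{(m)}$.

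### B. Log-concave vectors

We call $X$ *log-concave* if it has a density whose logarithm is concave. Gaussian vectors and uniform laws on convex bodies are examples. We use two published facts. First, marginalization, invertible linear maps and conditioning on a convex set preserve log-concavity [12]. Second, there are constants $A_d,a_d>0$ such that every log-concave density on $\mathbb R^d$ with mean zero and covariance $\Sigma$ satisfies [13]
$$
f(x)\le A_d(\det\Sigma)^{-1/2}\exp\!\big(-a_d|\Sigma^{-1/2}x|\big). \tag{2}
$$
Some examples below are singular Gaussian vectors. Adding a little independent noise makes them nonsingular and changes $I^{(m)}$ arbitrarily little. Our upper bounds thus apply to them, and admitting them changes no supremum.

### C. Where the triadic term comes from

For weak correlations, the leading triadic term comes from unequal variances within the categories.

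**Proposition 1 (Weak correlations).** *Fix the categories of a standardized Gaussian triplet with correlations $r_{ij}$. Put $\hat x_i=E[X_i\mid Z_i]$ and $v_i=\mathrm{Var}(X_i\mid Z_i)$. As $r=\max|r_{ij}|\to0$,*
$$
I^{(3)}=\frac{E_0\tau^2}{2\ln2}+O(r^5),\qquad
\tau=\sum_{i=1}^3 r_{ij}r_{ik}(v_i-Ev_i)\hat x_j\hat x_k ,
$$
*where $\{i,j,k\}=\{1,2,3\}$ and $E_0$ is the expectation under independence.*

*Proof.* By the tetrachoric series [14], the density relative to independence is
$$
1+\sum_{i<j}r_{ij}x_ix_j+\sum_i r_{ij}r_{ik}(x_i^2-1)x_jx_k,
$$
up to pairwise terms of order $r^2$ and terms of order $r^3$. Average over a cell and take the natural logarithm. This gives $P=Re^{\tau+O(r^3)}$, where $R$ is a pairwise model within $O(r)$ of independence. The divergence of $P$ from the pairwise family, in nats, is half the squared $L^2(R)$ distance of the exponent from the pairwise functions, up to $O(r^6)$. Under independence, $\tau$ is orthogonal to those functions. ∎

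**Example 1 (A tetrahedron).** Let $X$ be uniform on the tetrahedron spanned by the four points of $\{\pm1\}^3$ whose coordinates multiply to $1$, and threshold at zero. The signs are pairwise independent, and their product is positive with probability $3/4$. Hence $I^{(3)}=1-H(\frac14,\frac34)=0.189$ bits.

Pairwise structure of the latent vector gives no protection by itself. Given any table, let every $X_i$ encode the whole cell, with its own category as the leading digit. Each $X_i$ then determines the others, so $X$ is a pairwise model, and thresholding returns the given table. The bound below comes from log-concavity.

## III. Three variables: one bound for all scales

### A. The bound and its consequence for PID

**Theorem 1 (Triplets).** *There is an absolute constant $K$ such that $I^{(3)}\le K$ for every ordinal discretization of every log-concave triplet.*

The proof occupies the rest of this section. In Ref. [2], Hi-Fi's synergy is $[-C]^+$, the pairwise-generated synergy is $[-C^{(2)}]^+$, and each pairwise-reference atom differs from its Hi-Fi value by the overlap $\min\{[C^{(2)}]^+,I^{(3)}\}$. This gives the following consequence.

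**Corollary 1 (Ordinal items).** *For a discretized log-concave triplet with any variable as the target, every pairwise-reference atom is within $K$ of its Hi-Fi value, and $[-C]^+\le[-C^{(2)}]^++K$.*

The net synergy itself is unbounded. Take exchangeable Gaussian variables with $X_1+X_2+X_3=0$ and $L$ equally likely categories each. Each diagonal of the table, in direction $(1,1,1)$, contains at most one occupied cell, so $H(P)\le\log(3L^2)$. Each pairwise mutual information is at most $\frac12\log\frac43$. Therefore
$$
-C=3\log L-H(P)-\sum_{i<j}I(Z_i;Z_j)\ge\log L-2.21 .
$$

### B. Opposite orthants

Two cells are *comparable* if one is at least the other in all three coordinates. Write $\mathcal C(z)$ for the set of cells comparable to $z$. The next lemma rests on the classical identity behind the formula for trivariate normal orthant probabilities [15].

**Lemma 1 (Comparable cells).** *If $Q$ has the bivariate marginals of $P$, then $Q(\mathcal C(z))\le2P(\mathcal C(z))$ for every cell $z$.*

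*Proof.* Let $e_i$ be the indicator of $Z_i\ge z_i$. The cubic terms cancel in
$$
e_1e_2e_3+(1-e_1)(1-e_2)(1-e_3),
$$
so this expression has the same mean under $P$ and $Q$. Hence $Q(Z\ge z)\le P(\mathcal C(z))$. The same argument bounds $Q(Z\le z)$. ∎

Suppose $X$ lies close to the plane $x_1+x_2+x_3=0$ and $z$ is a small cell on that plane. Then $P(\mathcal C(z))$ is small, although $\mathcal C(z)$ contains many cells far from the plane. The lemma thus keeps $Q$ close to the plane wherever the categories are narrow.

### C. Widths and entropy

In this section $c$ denotes an absolute constant that may change between occurrences. Center $X$, and let $\Sigma$ be its covariance and $s_i$ the standard deviation of $X_i$. The *width* of a category $B$ of $X_i$ is its capped length,
$$
w(B)=\min\{|B|,s_i\},\qquad w_i=w(Z_i).
$$
Let $y_i$ be the point nearest to zero in the closure of $Z_i$. Since $|X_i-y_i|\le\min\{|Z_i|,|X_i|\}$,
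$$
E\big[|X_i-y_i|/w_i\big]\le2. \tag{3}
$$

**Lemma 2 (Estimates on one axis).**

*(i) Let $B$ be a random category of $X_i$, and let $y$ and $t>0$ be functions of a random variable $G$. Then*
$$
H(B\mid G)\le E\log^+\frac{t}{w(B)}+2E\log^+\frac{\mathrm{dist}(y,B)}{t}+c .
$$

*(ii) The following sum over categories satisfies $EN_i\le c$:*
$$
N_i=\sum_{B\ne Z_i}\log^+\frac{2w(B)}{\mathrm{dist}(X_i,B)} .
$$

*Proof.* (i) The category $B$ contains an interval of length $\min\{w(B),t\}$ within distance $\mathrm{dist}(y,B)+t$ of $y$. The Cauchy law with center $y$ and scale $t$ therefore gives $B$ probability at least
$$
c^{-1}\min\{w(B)/t,1\}\,\big(1+\mathrm{dist}(y,B)/t\big)^{-2}.
$$
Entropy is at most the cross-entropy against this law.

(ii) Scale so that $s_i=1$. By Eq. (2), the points just outside an endpoint $x_0$ of $B$ contribute at most
$$
c\,e^{-a_1|x_0|}\int_0^{2w(B)}\log\frac{2w(B)}{u}\,du
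\le c\,w(B)e^{-a_1|x_0|}\le c\int_Be^{-a_1|x|}\,dx .
$$
Sum over the categories. ∎

For $S\subseteq\{1,2\}$, write the least-squares regression of $X_3$ on $X_S$ as
$$
X_3=\sum_{i\in S}\alpha_i^SX_i+\varepsilon_S,
$$
and let $\sigma_S$ be the standard deviation of $\varepsilon_S$. Define
$$
W_S=\sigma_S+\sum_{i\in S}|\alpha_i^S|w_i+w_3,\qquad W=\min_SW_S. \tag{4}
$$
The random scale $W$ is the precision with which the best of the four regressions locates the third category.

**Lemma 3 (Conditional entropy of the table).** $H_P(Z_3\mid Z_1,Z_2)\ge E\log(W/w_3)-c$.

*Proof.* For every $T\subseteq\{1,2,3\}$, the probability of a cell satisfies
$$
P(z)\le c\,(\det\Sigma_T)^{-1/2}\prod_{i\in T}w_i. \tag{5}
$$
To see this, apply Eq. (2) to the set $T'\subseteq T$ of coordinates whose widths are not capped, and use $\det\Sigma_T\le\det\Sigma_{T'}\prod_{i\in T\setminus T'}s_i^2$.

For $S\subseteq\{1,2\}$ put
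$$
V_S=(\det\Sigma_S)^{1/2}\prod_{i\in\{1,2\}\setminus S}w_i,\qquad V=\max_SV_S .
$$
Taking $T=S$ and $T=S\cup\{3\}$ in Eq. (5) gives
$$
P(z)\le\frac{c\,w_1w_2w_3}{V_S\max\{\sigma_S,w_3\}}\qquad\text{for every }S.
$$
Now let $S$ attain $V$, and let $i\in S$. The residual standard deviation of $X_i$ regressed on $X_{S\setminus i}$ is $w_iV/V_{S\setminus i}$. Dropping $X_i$ from the regression of $X_3$ therefore gives $V_{S\setminus i}\,\sigma_{S\setminus i}\ge V|\alpha_i^S|w_i$. So each of the at most four terms of $VW_S$ is bounded by one of the denominators above, and
$$
H(P)\ge E\log\frac{VW}{w_1w_2w_3}-c. \tag{6}
$$

Next regress $X_2$ on $X_1$, with coefficient $\beta$ and residual standard deviation $b$. Apply Lemma 2(i) to $Z_1$ with $y=0$ and $t=s_1$. Apply it also to $Z_2$ given $Z_1$, with $y=\beta y_1$ and $t=b+|\beta|w_1$. The distance terms are bounded, by Eq. (3) in the second case. Moreover,
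$$
s_1\max\{b+|\beta|w_1,\,w_2\}\le\max\{s_1b+s_2w_1,\,s_1w_2\}\le2V .
$$
Hence $H(Z_1,Z_2)\le E\log[V/(w_1w_2)]+c$. Subtract this from Eq. (6). ∎

### D. How far another table can move the third category

Let $Q$ have the bivariate marginals of $P$. Given $X$, draw a category $Z_3'$ from $Q(\,\cdot\mid Z_1,Z_2)$. Then $(Z_1,Z_2,Z_3')$ has law $Q$. Put $d=\mathrm{dist}(X_3,Z_3')$.

**Lemma 4 (Displacement).** $E\log^+(d/W)\le c$.

*Proof.* It suffices to bound $E\log^+(d/W_S)$ for each of the four sets $S$.

*At most one regressor.* Put $y=\sum_{i\in S}\alpha_i^Sy_i$ and $t=W_S-w_3$, both functions of $Z_S$. Equation (3) gives $E[|X_3-y|/t]\le3$. The pairs $(Z_S,Z_3')$ and $(Z_S,Z_3)$ have the same law, so also $E[\mathrm{dist}(y,Z_3')/t]\le3$. Hence $E[d/W_S]\le6$.

*Two regressors.* If a coefficient vanishes, the previous case applies. Otherwise rescale and reflect $X_1$ and $X_2$ so that the residual is $\varepsilon=X_1+X_2+X_3$. Write $\sigma$ for its standard deviation, so that
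$$
W_{12}=\sigma+w_1+w_2+w_3 .
$$
Label the regressors so that $s_2\le s_1$, and let $b$ be the residual standard deviation of $X_2$ regressed on $X_1$. The coefficient of that regression has modulus at most $1$, and $\sigma_{\{1\}}^2=\sigma^2+b^2$. Therefore
$$
b\le\min_is_i,\qquad W_{\{1\}}\le b+2W_{12}. \tag{7}
$$
By the previous case it remains to bound $E\log^+(\min\{d,b\}/W_{12})$.

The covariance $\Sigma'$ of $(X_1,X_2)$ has least eigenvalue at least $\det\Sigma'/\mathrm{tr}\,\Sigma'\ge b^2/2$. Hence
$$
\rho(x)=(\det\Sigma')^{-1/2}\big(1+|\Sigma'^{-1/2}x|\big)^{-3}
$$
satisfies $\int\rho\le c$ and $\rho(x')\le c\rho(x)(1+|x-x'|/b)^3$. Since $\varepsilon$ is uncorrelated with $X_1$ and $X_2$, Eq. (2) bounds the density of $(X_1,X_2,\varepsilon)$ at $(x,e)$ by
$$
c\,\rho(x)\,\sigma^{-1}(1+|e|/\sigma)^{-7}. \tag{8}
$$

*A test function with bounded mean.* For a point $p$ on the plane $p_1+p_2+p_3=0$, let $z(p)$ be its cell, and let $\ell(p)$ be $\sigma$ plus the three widths of that cell. Suppose $\ell(p)<b$. By Eq. (7), none of these widths is capped. If the cell of $X$ is comparable to $z(p)$, then $|X_i-p_i|\le|\varepsilon|+\ell(p)$ for all $i$. Integrating Eq. (8), with $\sigma\le\ell(p)<b$, gives
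$$
P\big(\mathcal C(z(p))\big)\le c\,\rho(p_1,p_2)\,\ell(p)^2 .
$$
By Lemma 1, the random variable
$$
F=\int_{\ell(p)<b}\frac{\mathbf 1\big[(Z_1,Z_2,Z_3')\in\mathcal C(z(p))\big]}{\ell(p)^2}\,dp_1\,dp_2
$$
therefore satisfies $EF\le c$.

*Counting scales.* Put $r_0=W_{12}+|\varepsilon|$ and $r_1=\min\{d/2,b/4\}$. Suppose $Z_3'$ lies above $X_3$; the other case is symmetric. For $u,v\ge0$ with $r=u+v\in(r_0,r_1)$, consider
$$
p=(X_1-u,\ X_2-v,\ X_3-\varepsilon+r).
$$
This point is on the plane and satisfies $|p_i-X_i|\le2r<d$. Hence $z(p)\le(Z_1,Z_2,Z_3')$.

Call $r$ *blocked* if, on some axis $i$, a category $B\ne Z_i$ satisfies
$$
\mathrm{dist}(X_i,B)/2\le r<w(B).
$$
The blocked values have measure at most $(N_1+N_2+N_3)\ln2$ with respect to $dr/r$. If $r$ is not blocked, all three widths of $z(p)$ are at most $r$, so $\ell(p)\le4r<b$. Integrating over $u\in[0,r]$ shows that these values contribute at least $dr/(16r)$ to $F$. Thus
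$$
\log^+(r_1/r_0)\le cF+N_1+N_2+N_3 .
$$
The right-hand side has bounded mean by Lemma 2(ii). Finally, $\min\{d,b\}\le4r_1$ and $r_0\le W_{12}(1+|\varepsilon|/\sigma)$, which gives the required bound. ∎

*Proof of Theorem 1.* Take $Q=P^{(2)}$. Apply Lemma 2(i) to $Z_3'$ with $G=X$, $y=X_3$ and $t=W$. Together with Lemma 4, this gives
$$
H_Q(Z_3\mid Z_1,Z_2)=H(Z_3'\mid X)
\le E\log\frac{W}{w(Z_3')}+E\log^+\frac{w(Z_3')}{W}+c .
$$
The first expectation equals $E\log(W/w_3)$, because $Z_3'$ and $Z_3$ have the same law. The second integrand vanishes when $Z_3'=Z_3$ and is otherwise at most $N_3+\log^+(d/W)$, so its mean is bounded. Lemma 3 now yields
$$
I^{(3)}=H_Q(Z_3\mid Z_1,Z_2)-H_P(Z_3\mid Z_1,Z_2)\le c .\qquad∎
$$

## IV. Four or more variables

From here on, constants $c$ may depend on $n$, and every variable has at most $L$ categories.

### A. What remains bounded

**Theorem 2 (The top order).** *For every ordinal discretization of a log-concave vector of dimension $n\ge3$, we have $I^{(n)}\le K$, with $K$ as in Theorem 1. More generally, for $3\le m\le n$ and any set $S$ of $m$ variables,*
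$$
I^{(m)}\le K+\sum_{i\notin S}H(Z_i)\le K+(n-m)\log L. \tag{9}
$$
*If $X$ is Gaussian with nonsingular correlation matrix $R$, then also*
$$
I^{(m)}\le K+\tfrac12\log(\det R_S/\det R). \tag{10}
$$

*Proof.* Let $Q=P^{(m-1)}$, and condition on the categories of all but three variables of $S$. Under $P$, the remaining three are a discretized log-concave triplet. Under $Q$, they have the same conditional bivariate marginals. Averaging Theorem 1 gives
$$
H(Q_S)\le H(P_S)+K. \tag{11}
$$
Consequently,
$$
I^{(m)}\le H(Q)-H(P)\le K+\Big[H(P_S)+\sum_{i\notin S}H(Z_i)-H(P)\Big].
$$
Equation (9) follows from $H(P_S)\le H(P)$. The bracket is the divergence of $P$ from $P_S\otimes\bigotimes_{i\notin S}P_i$. By data processing it is at most the same divergence for $X$, which gives Eq. (10). ∎

The cost of each further variable can be sharpened. Standardize $X$ and put
$$
\hat x_i=E[X_i\mid Z_i],\qquad \Delta^2=\max_iE(X_i-\hat x_i)^2 .
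$$
Let $\theta$ be the largest probability of any category. The next lemma is a quantitative form of the variance argument in Ref. [10, Remark 2.10].

**Lemma 5 (Rounding error).** *For log-concave $X$ and $3\le m\le n$,*
$$
I^{(m)}\le(n-m)\log\big[L(\Delta+\theta)\big]+c .
$$

*Proof.* Let $Q=P^{(m-1)}$, and take a set $A$ of more than $m$ variables. Let $\lambda$ be the least eigenvalue of their correlation matrix. Scale its eigenvector $a$ so that $a_i=\max_j|a_j|=1$ for some $i$, and put $\eta=\sqrt\lambda+\Delta$.

The second moment of $\sum_ja_j\hat x_j$ is at most $c\eta^2$ under $P$. It depends only on bivariate marginals, so the same holds under $Q$. The other variables of $A$ thus predict $G=\lfloor\hat x_i/\eta\rfloor$ up to an integer error with bounded second moment. Hence $H_Q(G\mid Z_{A\setminus i})\le c$.

Among the categories whose means lie in a given interval, all but two are contained in that interval. By Eq. (2), each value of $G$ therefore has probability at most $c\eta+2\theta$. It follows that
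$$
I_Q(Z_i;Z_{A\setminus i})\ge-\log(\eta+\theta)-c .
$$
Equation (2) also shows that log-concave differential entropies are within $c$ of the Gaussian ones with the same covariance. Data processing then gives
$$
I_P(Z_i;Z_{A\setminus i})\le\log\min\{L,\lambda^{-1/2}\}+c .
$$
Subtracting, and using $L\theta\ge1$, we obtain
$$
H_Q(Z_i\mid Z_{A\setminus i})-H_P(Z_i\mid Z_{A\setminus i})\le\log[L(\Delta+\theta)]+c .
$$
Remove variables in this way until $m$ remain, and apply Eq. (11). ∎

### B. What grows with the number of categories

Let $M^{\rm G}_{n,m}(L)$ and $M^{\rm LC}_{n,m}(L)$ be the suprema of $I^{(m)}$ over discretized Gaussian and log-concave vectors, respectively.

**Theorem 3 (Below the top order).** *For fixed $n>m\ge3$ and all sufficiently large $L$,*
$$
(n-m)\log L-c\log\log L\le M^{\rm G}_{n,m}(L)\le M^{\rm LC}_{n,m}(L)
\le(n-m)\big(\log L-\tfrac18\log\log L\big)+c .
$$
*The lower bound holds with equal-width categories between one floor and one ceiling category.*

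For the lower bound we thicken a Gaussian vector of rank $m$ and cancel the resulting change of marginals inside the floor and ceiling categories. The cancellation uses a product of difference operators, as in the switching components of discrete tomography [16].

*Proof. Upper bound.* Suppose $\theta\ge(\log L)^{-1/2}$. Then some variable has entropy at most $1+\log L-\sqrt{\log L}$. Leaving it out of $S$ in Eq. (9) proves the claim.

Otherwise, clip $X_i$ to $[-t,t]$. Clipping has mean squared error at most $c/t^2$, by Eq. (2). The clipped categories have total length at most $2t$, so rounding within them has mean squared error at most $4\theta t^2$. Taking $t=\theta^{-1/4}$ gives $\Delta\le c\theta^{1/4}$. Lemma 5 now proves the claim.

*The model.* Fix an $n\times m$ matrix $\Lambda$ with unit rows, any $m$ of which are linearly independent. Let $X=\Lambda\xi$ with $\xi$ standard Gaussian in $\mathbb R^m$, and write $\mu$ for the law of $X$. Choose $T=O(\sqrt{\log\log L})$ with $T\ge3$ and
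$$
\Pr(|\xi|>T-2)\le1/\log L .
$$
On each axis use $L-2$ equal intervals in $[-T,T]$ and the two remaining half-lines.

Put $S_0=\{1,\dots,m\}$. Every other $X_i$ is a fixed linear function of $X_{S_0}$. If all categories in $Z_{S_0}$ are bounded intervals, only $O(1)$ values of $Z_i$ are possible. The remaining event has probability at most $1/\log L$, so $H_P(Z_i\mid Z_{S_0})\le c$. Applying Eq. (11), with $m+1$ in place of $m$, to each set $S_0\cup\{i\}$ gives
$$
H(P^{(m)})\le m\log L+c. \tag{12}
$$

*Thickening.* Let $\chi:\mathbb R^m\to[0,1]$ be 1-Lipschitz, equal to $1$ for $|\xi|\le T-2$ and to $0$ for $|\xi|\ge T-1$. Let $\mu_0\le\mu$ be the law of $\Lambda\xi$ weighted by $\chi(\xi)$. Let $\mu_1$ be its convolution with the uniform law on $[-\eta,\eta]^n$, where $\eta\le1$ will be chosen below.

The signed measure $\nu=\mu_1-\mu_0$ is supported in $[-T,T]^n$. The $(m-1)$-variable marginals of $\mu_0$ have $c$-Lipschitz densities. Those of $\nu$ therefore have densities of modulus at most $c\eta$.

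*Cancelling the marginals.* Choose $c_0$ such that, whenever $|S|=m-1$ and $y\in[-1,1]^S$, the equation $(\Lambda f)_S=y$ has a solution with $|f|\le c_0$. For each such $S$, choose a nonzero vector $u_S$ in the range of $\Lambda$ that vanishes on $S$. Its other $n-m+1$ coordinates are nonzero.

Scale these vectors by rapidly increasing constants, and then all by $T$, so that the last term dominates any subset sum. Every nonempty subset sum $v$ then has $|v|\le cT$ and at least $n-m+1$ coordinates of modulus at least $(c_0+3)T$. With $\mathsf T_u$ denoting translation by $u$, define
$$
\tilde\nu=\prod_{|S|=m-1}(1-\mathsf T_{u_S})\,\nu=\nu+\sum_v\pm\mathsf T_v\nu .
$$
The factor indexed by $S$ annihilates the $S$-marginal. Hence the discretization $Q$ of $\mu+\tilde\nu$ has exactly the $(m-1)$-variable marginals of $P$.

*Nonnegativity.* Fix $v$, choose $n-m+1$ of its large coordinates, and let $S$ be the set of the other coordinates. On the support of $\mathsf T_v\nu$, each large coordinate lies in a fixed floor or ceiling category. The discretization of $\mathsf T_v\nu$ is thus determined by its $S$-marginal. That marginal has density of modulus at most $c\eta$ on $v_S+[-T,T]^S$ and vanishes elsewhere.

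For $y$ in this cube, choose $f_0$ with $|f_0|\le c_0T$ and $(\Lambda f_0)_S=y-v_S$. Let $\Lambda f_v=v$, and let $e$ be a unit vector with $(\Lambda e)_S=0$. The points $f=f_v+f_0+te$ with $|t|\le1$ satisfy $|f|\le cT$ and $(\Lambda f)_S=y$. Their large coordinates lie in the same floor and ceiling categories.

The restriction of $\mu$ to those categories therefore has $S$-marginal density at least $e^{-cT^2}$ throughout the cube, while $\mu_0$ has no mass there. The number of sums $v$ depends only on $n$. For $\eta=e^{-c'T^2}$ with $c'$ large enough, all corrections are covered, cell by cell, by $\mu-\mu_0$. So $Q$ is a probability table that dominates the discretization of $\mu_1$.

*Entropy.* The mass of $\mu_1$ is at least $1-1/\log L$. After normalization, it gives each cell probability at most $[T/(\eta(L-2))]^n$. Concavity of entropy yields
$$
H(P^{(m-1)})\ge H(Q)\ge\Big(1-\frac1{\log L}\Big)\,n\log\frac{\eta(L-2)}{T}
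\ge n\log L-c\log\log L .
$$
Subtract Eq. (12). ∎

Four Gaussian items can thus have $I^{(3)}\sim\log L$ as a system, although each of their triplets has $I^{(3)}\le K$.

### C. Equal-frequency categories

Choosing the thresholds as quantiles does not remove the effect. For four variables it halves the growth rate.

**Theorem 4 (Quantile thresholds).** *Over Gaussian vectors of dimension four, with $L$ equally likely categories per variable,*
$$
\sup I^{(3)}=\big(\tfrac12+o(1)\big)\log L .
$$

*Proof. Upper bound.* The normal density is at least a constant times the smaller tail probability. Hence the $j$th category from the nearer end has length at most $c/j$ for $j\ge2$. The variance within each end category is at most $1$. Therefore $\Delta^2\le c/L$, and Lemma 5 gives $I^{(3)}\le\frac12\log L+c$.

*Lower bound.* Fix a small $\epsilon>0$, on which constants may now depend. Let $X_1,X_2,X_3$ be independent with standard normal density $\varphi$, and put
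$$
X_4=X_1+X_2+\epsilon X_3 .
$$
Write $\mu$ for the law of $X$. After reflecting the fourth axis, each diagonal of the table contains at most one occupied cell. At most $4L^3$ cells are occupied, so Theorem 2 gives
$$
H(P^{(3)})\le3\log L+2+K. \tag{13}
$$

Choose a smooth, compactly supported $g$ with $0\le g\le(1-\epsilon)\varphi$ and $\int g\ge1-2\epsilon$. Give $(Y_1,Y_2,Y_3)$ the subprobability density $g\otimes g\otimes g$. Let $U$ be independent and uniform on $[-\eta,\eta]$, where $\eta=L^{-1/2-\epsilon}$. Let $\mu_\pm$ be the laws of
$$
(Y_1\pm U,\ Y_2,\ Y_3,\ Y_1+U+Y_2+\epsilon Y_3).
$$
Both are supported in a fixed cube $[-T,T]^4$, and $\mu_+\le\mu$ for large $L$.

The two measures agree on coordinates $(1,2,3)$ and on $(2,3,4)$. Their bivariate marginals can thus differ only on $(1,4)$. Call that difference $\kappa=(\mu_--\mu_+)_{14}$. Its univariate marginals vanish. Since $g$ is smooth and $EU=0$, Taylor expansion bounds its density by $c\eta^2$.

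Let $t\le\sqrt{2\ln L}$ be the top threshold of $X_3$. Let $\gamma$ be the law on $(x_2,x_3)$ with $x_3=t+1$ and $x_2$ uniform on $[-\epsilon t-2T-1,\,-\epsilon t-2T]$. The discretization $Q$ of
$$
\mu-\mu_++\mu_--\kappa\otimes\gamma
$$
has the bivariate marginals of $P$.

For $x_1,x_4\in[-T,T]$ and $x_2$ in the stated interval, $(x_4-x_1-x_2)/\epsilon$ lies in $[t,t+c]$. On the event $X_3\ge t$, the density of $(X_1,X_2,X_4)$ at these points is therefore at least
$$
\exp\!\big[-(1+\epsilon^2)t^2/2-ct-c\big]\ge L^{-1-2\epsilon^2}
$$
for large $L$. This exceeds $c\eta^2=cL^{-1-2\epsilon}$. Also $t>T$ for large $L$, so $\mu_+$ has no mass on that event. Hence $Q$ is a probability table that dominates the discretization of $\mu_-$.

The measure $\mu_-$ has density at most $c/\eta$, and the categories meeting $[-T,T]$ have length at most $c/L$. Concavity gives
$$
H(P^{(2)})\ge(1-2\epsilon)^3\big[(\tfrac72-\epsilon)\log L-c\big].
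$$
Subtract Eq. (13), let $L\to\infty$, and then let $\epsilon\to0$. ∎

## V. Discussion

### A. What higher-order information in ordinal data shows

For triplets, the finding of Ref. [2] that Gaussian synergy is pairwise survives every ordinal scale up to a bounded error. That error need not vanish (Proposition 1). A significant three-way term therefore rejects the pairwise model of the observed table, but it does not by itself reject a latent Gaussian model.

For larger systems, the size of the term does not settle the matter either. At every order $3\le m<n$, a thresholded Gaussian can asymptotically reach a fraction $(n-m)/(n-m+1)$ of the maximum over all tables. When the claim concerns the latent variables, we suggest comparing the observed $I^{(m)}$ with that of the fitted Gaussian model, discretized at its fitted thresholds.

### B. Limitations and outlook

We have not evaluated $K$, and the proof is too coarse to give a useful number for five or seven categories. Example 1 shows that $K>0.188$ bits for log-concave triplets; the best Gaussian constant may be much smaller. Theorems 3 and 4 are asymptotic population statements, and Eq. (10) shows that their growth requires nearly singular correlation matrices. For equal-frequency categories, the proof of Theorem 4 gives the Gaussian upper bound $\frac12(n-m)\log L+O(1)$ for all fixed $n>m\ge3$. We have shown that its leading term is attained only for $n=4$, $m=3$.
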